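# Tensor Solvers for Nonlinear PDEs: Subpolynomial Rank in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor solver for a nonlinear partial differential equation (PDE) is efficient only if the solution has small rank. Rank bounds derived from Sobolev regularity grow exponentially with the dimension unless most variables are unimportant. We bound the rank using the equation instead. We consider semilinear elliptic and parabolic equations on the $d$-dimensional torus whose data are built from finitely many separable functions with square-summable Hölder variation. The data may be large, and all variables may be equally important. We prove that accuracy $\varepsilon$ is attained with CP rank $\varepsilon^{-o(1)}$, uniformly in $d$. In the elliptic case, a deterministic algorithm finds such an approximation with $d\,\varepsilon^{-o(1)}$ univariate operations and no initial guess. The rank bound is nearly sharp: for $-\Delta u+u+u^3=f$, the worst-case rank is $\varepsilon^{-1/(\log\log(1/\varepsilon))^{\Theta(1)}}$.

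## 1 Introduction

Tensor solvers represent a function of $d$ variables as a short sum of products of univariate functions. The tensor Gaussian process solver TGPS of Yuan et al. (2025) applies this idea to nonlinear PDEs. At a fixed rank, each of its iterations costs an amount linear in $d$.

Whether this avoids the curse of dimensionality depends on two further questions. The first is how large the rank must be. For a solution in $H^k$, the bound of Yuan et al. is $(\sqrt d/\varepsilon)^{(d-1)/k}$, and it becomes independent of $d$ only under an assumption that the variables decay in importance. The second is whether a good approximation can be found. Their convergence result concerns a global minimizer of a nonconvex objective, and they note that their iteration can diverge from a poor starting point.

We answer both questions for a class of semilinear equations, with assumptions on the data alone. Throughout, $L=\log(1/\varepsilon)$.

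**Model:** We use the separable functions generated from the data by multiplication and heat flow. Expressions of complexity $n$ have exponentially many shapes and up to order $n$ continuous parameters. We prove that all of them lie within $e^{-n}$ of one space of dimension $e^{o(n)}$, whatever the value of $d$.

**Algorithm:** For elliptic equations, we combine analytic continuation with a compression step that never increases the weighted sum of the coefficients. The resulting solver is deterministic, and its total cost is $d\,\varepsilon^{-o(1)}$ univariate operations.

**Theorem:** For elliptic and parabolic equations, the logarithm of the rank is at most $CL\log\log L/\log L$, with $C$ independent of $d$. The error therefore decays faster than every power of the rank, although the factors of the data need only be Hölder continuous.

**Lower bound:** For a cubic equation with a source of rank two, the logarithm of the rank can reach $cL/(\log L)^3$. Without the cubic term, rank $O(L^2)$ suffices. The polylogarithmic ranks of the linear theory thus do not survive the nonlinearity.

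## 2 Background

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and give $\mathbb T^d$ its uniform probability measure. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_N)$, where each $\phi_r(\mathbf x)=\prod_{i=1}^d\phi_r^i(x_i)$ has complex-valued factors. We study

$$-\Delta u+g(\boldsymbol\phi(\mathbf x),u)=0\tag{1}$$

and

$$\partial_tu-\Delta u+g(\boldsymbol\phi(\mathbf x),u)=0\quad(0<t\le t_*),\qquad u(0)=g_0(\boldsymbol\phi),\tag{2}$$

where $g(\mathbf y,v)=\sum_{j=0}^Dc_j(\mathbf y)v^j$ and $D\ge1$. Sources, potentials and initial values of finite rank have this form. Equation (2) includes the Allen–Cahn equation. Homogeneous Neumann problems on $[0,\pi]^d$ reduce to the periodic case by even reflection.

**CP rank.** We write $\operatorname{rank}_\varepsilon(u)$ for the least $R$ such that

$$\Big\|u-\sum_{r=1}^R\prod_{i=1}^df_r^i(x_i)\Big\|_{2}\le\varepsilon$$

for some complex-valued $f_r^i$. The real part of such a sum is a real tensor train, and hence a tensor ring, with ranks at most $2R$. If the factors of the data are real, so are those in our construction.

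**Heat flow.** The operator $P_t=e^{t\Delta}$ acts on a separable function factor by factor. Products of separable functions are also separable. Rank is therefore created only by sums and by time integrals, such as

$$G=(\mu-\Delta)^{-1}=\int_0^\infty e^{-\mu t}P_t\,dt .$$

## 3 Our Method

### 3.1 Model

A *tree* $T$ is a finite rooted tree with three kinds of nodes.

- A *leaf* has a label $r\in\{0,\dots,N\}$ and the value $\phi_r$, where $\phi_0=1$.
- A *product node* has two children and multiplies their values.
- A *heat node* has one child and a time $t>0$, and applies $P_t$ to the child's value.

The value at the root is a separable function $\Phi_T=\prod_i\Phi_T^i(x_i)$. The *cost* of $T$ is

$$c(T)=\#\{\text{nodes}\}+\sum_{\text{heat nodes}}\big(t+\log^+(1/t)\big).$$

Our approximations are finite sums $\sum_Ta_T\Phi_T$. The *size* of such a sum is $\sum_T|a_T|e^{\kappa c(T)}$, where $\kappa=\min(\mu,1)/(2D+2)$ and $\mu$ is the constant in Assumption 4.1 below.

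### 3.2 Algorithm

The algorithm solves (1). It has two integer parameters $M\le n$, both of order $L$.

**Continuation.** Put $h(\mathbf y,v)=\mu v-g(\mathbf y,v)=\sum_jh_j(\mathbf y)v^j$. Equation (1) is the case $z=1$ of $u=zG\,h(\boldsymbol\phi,u)$. The Taylor coefficients of the solution at $z=0$ satisfy

$$u_0=0,\qquad u_{m+1}=G\sum_{j=0}^Dh_j(\boldsymbol\phi)\sum_{m_1+\dots+m_j=m}u_{m_1}\cdots u_{m_j}.\tag{3}$$

For $j=0$, the inner sum is $1$ if $m=0$ and $0$ otherwise. For large data the series may diverge at $z=1$, so we reweight it. For a small constant $\rho>0$ fixed in Appendix B, set

$$\varphi(w)=\rho\log\frac1{1-w},\qquad w_0=1-e^{-1/\rho},\qquad\beta_m=\sum_{j\le M}w_0^j\,[w^j]\varphi(w)^m .\tag{4}$$

Here $[w^j]$ extracts a Taylor coefficient. Since $\varphi$ has nonnegative coefficients and $\varphi(w_0)=1$, we have $0\le\beta_m\le1$.

**Discretization.** We truncate the Taylor series of each $h_j$ at degree $n$, and replace $G$ by

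$$\widetilde G=\frac1n\sum_{|l|\le n^2}t_le^{-\mu t_l}P_{t_l},\qquad t_l=e^{l/n}.\tag{5}$$

**Compression.** Write a given sum as $\sum_ja_j\psi_j$ with $\psi_j=e^{-\kappa c(T_j)}\Phi_{T_j}$, so that its size is $\sum_j|a_j|$. Put $\delta=e^{-\kappa n}$.

1. While some $\psi_j$ is farther than $\sqrt{2\delta}$ in $L^2$ from the span of those already selected, select it. Let $\pi$ be the orthogonal projection onto the final span.
2. While the vectors $(a_j/|a_j|)\pi\psi_j$ with $a_j\ne0$ have a real linear dependence, move the weights $|a_j|$ along it, in a direction that does not increase their sum, until one weight vanishes.

**Output.** We run (3) with these replacements and compress after each step. This gives $\widetilde u_1,\dots,\widetilde u_M$, and we return $\widetilde u=\sum_{m\le M}\beta_m\widetilde u_m$.

**Computational Complexity.** A *univariate operation* is a product, conjugation, heat flow or integral of functions on $\mathbb T$, or a scalar operation. Compression needs only the Gram matrix of the $\psi_j$, and each entry is a product of $d$ univariate integrals. If every compressed sum has at most $R$ terms, the algorithm uses $d\,(nR)^{O(1)}$ univariate operations.

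## 4 Theoretical Analysis

**Assumption 4.1.** The following conditions hold.

- *(C1) (Factors)* We have $\|\phi_r^i\|_\infty\le1$, and for some $\alpha\in(0,1]$,
$$\sum_{i=1}^d\omega_i^2\le A^2,\qquad\omega_i:=\max_r\Big\|\phi_r^i-\int\phi_r^i\Big\|_{C^\alpha}.$$
The $C^\alpha$ norm is the supremum norm plus the Hölder seminorm.
- *(C2) (Coefficients)* The functions $c_j$ and $g_0$ are entire on $\mathbb C^N$, and $c_j(\boldsymbol\phi)$ and $g_0(\boldsymbol\phi)$ are real-valued.
- *(C3) (Stability)* There is $\mu>0$ such that, for all real $v$, we have $\partial_vg(\boldsymbol\phi,v)\ge\mu$ in case (1), and $v\,g(\boldsymbol\phi,v)\ge-\mu(1+v^2)$ in case (2).

From now on, $C$, $c$ and all implied constants depend only on $N,A,\alpha,\mu,g,g_0,t_*$. They never depend on $d$ or on the particular factors.

Condition (C1) is the scaling of the central limit theorem. For $\alpha=1$ it bounds the Euclidean Lipschitz constant of each $\phi_r$ by $A$. It does not rank the variables by importance. For example, for any real $a$ and $b$, the equation

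$$-\Delta u+u+u^3=a\exp\Big(\sin\Big(\frac b{\sqrt d}\sum_{i=1}^d\cos x_i\Big)\Big)$$

satisfies the assumption uniformly in $d$, with $\phi_{1,2}=\exp(\pm\mathrm ib\,d^{-1/2}\sum_i\cos x_i)$. Each cosine may be replaced by a different real function of bounded Hölder norm.

Our main estimate concerns the trees alone.

**Lemma 4.2.** *Under (C1), for every $n\ge C$ there is a subspace $V\subset L^2(\mathbb T^d)$ with*

$$\log\dim V\le C\,\frac{n\log\log n}{\log n}$$

*such that $\operatorname{dist}(\Phi_T,V)\le e^{-n}$ for every tree with $c(T)\le n$.*

The proof separates the coordinates into two groups. Few coordinates have large $\omega_i$, and we treat them one at a time. For the others, we cut the tree into blocks and expand each block in powers of $\omega_i$. Every coordinate sees the same tree, so one set of expansion coefficients serves all coordinates. Only a few coefficients per block are significant.

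**Theorem 4.3 (Rank).** *Suppose Assumption 4.1 holds. Let $u$ be the solution of (1), or the solution of (2) at time $t_*$. For all $d\ge1$ and $0<\varepsilon\le c$,*

$$\operatorname{rank}_\varepsilon(u)\le\exp\Big(C\,\frac{L\log\log L}{\log L}\Big).\tag{6}$$

*In particular, for every $s>0$ the best error at rank $R$ is at most $C_sR^{-s}$, with $C_s$ independent of $d$.*

**Theorem 4.4 (Solver).** *Suppose Assumption 4.1 holds for (1), and let $0<\varepsilon\le c$. With suitable $M,n=O(L)$, the algorithm returns $\widetilde u$ with $\|u-\widetilde u\|_2\le\varepsilon$ and with rank bounded as in (6). It uses at most*

$$d\,\exp\Big(C\,\frac{L\log\log L}{\log L}\Big)$$

*univariate operations. If the factors $\phi_r^i$ are trigonometric polynomials of degree at most $K$, each univariate operation takes $(KL)^{O(1)}$ scalar operations.*

The same bounds hold for the $H^1$ error in case (1). Indeed, $P_\varepsilon$ does not increase the rank, and $\|\Delta u\|_2\le C$ gives $\|P_\varepsilon\widetilde u-u\|_{H^1}\le C\sqrt\varepsilon$.

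**Theorem 4.5 (Lower bound).** *For every sufficiently small $\varepsilon$, there are $d\le L$ and separable trigonometric polynomials $\phi_1$ and $\phi_2=\overline{\phi_1}$, satisfying (C1) with $\alpha=1$ and $A=3$, such that the solution of*

$$-\Delta u+u+u^3=\operatorname{Re}\phi_1$$

*satisfies $\operatorname{rank}_\varepsilon(u)\ge\exp\big(cL/(\log L)^3\big)$. A bound of the same form holds for the largest rank of a tensor train or tensor ring approximation.*

Theorems 4.3 and 4.5 determine the logarithm of the worst-case rank up to a factor $(\log L)^{2+o(1)}$. The proofs are in Appendices A, B and C.

## 5 Related Work

For linear equations whose operator is a sum of univariate operators, exponential sums show that the solution inherits low rank from the source (Grasedyck, 2004; Dahmen et al., 2016). Theorem 4.3 is a nonlinear counterpart. Kressner and Uschmajew (2016) treat more general linear systems and obtain algebraic singular value decay that need not deteriorate with $d$. Gelß et al. (2026), building on Arad et al. (2013), obtain faster decay for finite-dimensional linear systems with nearest neighbor structure. These works weigh exponential convergence against rank growth, as we do.

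Rank bounds from Sobolev regularity are due to Griebel and Harbrecht (2023), and underlie those of Yuan et al. (2025). The adaptive solver of Bachmayr and Dahmen (2015) takes low-rank approximability as a hypothesis, and the error bound of Hu et al. (2026) keeps the best rank error as a separate term. Bachmayr (2023) surveys the area. We know of no earlier published bound on the CP rank that is both subpolynomial and independent of $d$ for a comparable class of nonlinear equations.

Multilevel Picard methods compute point values of semilinear equations at a cost polynomial in $d$ and $1/\varepsilon$ (Hutzenthaler et al., 2018; Beck et al., 2020). Marwah et al. (2023) bound the size of two-layer networks for nonlinear variational equations. These results allow more general data than ours, but their bounds are at least polynomial in $1/\varepsilon$.

Several of our tools are known. Tree expansions appear in McKean (1975), and are used numerically under smallness conditions by Henry-Labordère et al. (2016). Continuation by a change of variable is classical, and (4) follows its algorithmic use by Barvinok (2016). The partition of a tree into blocks is in the style of Frederickson (1985). We count Taylor coefficients as in Cohen et al. (2011). Compression combines the greedy estimate of DeVore et al. (2013) with Carathéodory recombination (Litterer and Lyons, 2012). The new ingredients are Lemma 4.2 and the construction behind Theorem 4.5.

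## 6 Conclusion

For the semilinear equations considered here, separable structure in the data forces subpolynomial rank in the solution, uniformly in the dimension. In the elliptic case, the whole computation can be done at a cost linear in the dimension. The nonlinearity does raise the worst-case rank, from polylogarithmic to just below every power of $1/\varepsilon$.

# Appendix

## A Proof of Lemma 4.2

Throughout, $n$ is large and all trees have cost at most $n$. Their times therefore lie in $[e^{-n},n]$.

**Preliminaries.** Attach an independent Gaussian increment of variance $2t$ to each heat node of time $t$. If $X_\ell$ is the sum of the increments above the leaf $\ell$, then

$$\Phi_T^i(x)=\mathbb E\prod_\ell\phi^i_{r_\ell}(x+X_\ell).\tag{7}$$

The same formula holds with arbitrary bounded functions at the leaves.

On $L^\infty(\mathbb R)$, and hence on $L^\infty(\mathbb T)$, integrating the modulus of the heat kernel gives $\|P_z\|\le(|z|/\operatorname{Re}z)^{1/2}$. Cauchy's estimate on $|y|\le1/2$ then gives, for $\gamma>0$ and complex $|y|\le1/4$,

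$$P_{\gamma(1+y)}=\sum_{j\ge0}(4y)^jQ_{\gamma,j},\qquad\|Q_{\gamma,j}\|\le2^{1-j},\qquad\|P_{\gamma(1+y)}-P_\gamma\|\le8|y|.\tag{8}$$

The *scale* of $t>0$ is the integer power $\gamma$ of $5/4$ with $\gamma\le t<5\gamma/4$. The scale of $0$ is $0$. We say that a list $(E_j)$ *generates* a set if each element of the set equals $\sum_js_jE_j$ with all $|s_j|\le1$. Applying (8) at each scale gives two facts about the set $\{P_t:a\le t\le b\}$.

- **(H1)** For $0<\theta<1$, it lies within $\theta$ of a space of operators of dimension at most $C\log(2b/a)\log(2/\theta)$.
- **(H2)** It is generated by a list with $\sum_j\|Q_j\|^p\le Cp^{-1}\log(2b/a)$ for all $0<p\le1$.

We fix

$$\eta=n^{-1/5},\qquad k=\lceil\log^{24}n\rceil,\qquad p=\frac{120\log k}{\log n}.$$

Then $1/\log n\le p\le1/4$ and $\eta^{p/3}=k^{-8}$. Call coordinate $i$ *strong* if $\omega_i>\eta$, and *weak* otherwise. By (C1), there are at most $A^2n^{2/5}$ strong coordinates.

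**Step 1: a single coordinate.** We show that, for each $i$, all the functions $\Phi_T^i$ lie within $e^{-2n}$ in $L^\infty$ of a space $V_i$ with $\log\dim V_i\le C\sqrt n\log n$.

Put $\tau=e^{-\sqrt n}$. Call a heat node *early* if it and all heat nodes above it have time less than $\tau$. The cost bound allows at most $\sqrt n$ early nodes. The function $\Phi_T^i$, and likewise the argument of each early node, is a product of:

- a monomial of degree at most $n$ in $\phi_1^i,\dots,\phi_N^i$;
- the values of the early nodes next below;
- a function $F$ that is a product of at most $n$ functions $P_\tau\psi$ with $|\psi|\le1$.

Fix the arrangement of the early nodes and the monomials. There are $n^{O(\sqrt n)}$ choices. Then $\Phi_T^i$ is multilinear in at most $\sqrt n$ heat operators and at most $\sqrt n+1$ functions $F$.

Lift all functions to $\mathbb R$, and cover a period by $O(\tau^{-1/2})$ disjoint intervals $I$ of length $\sqrt\tau$. Let $I^*$ be $I$ enlarged by $n\sqrt\tau$ on each side. In (7), each $F$ is evaluated at $x$ plus a Gaussian of variance at most $2\sqrt n\,\tau$. For $x\in I$, replacing every $F$ by $F\mathbf 1_{I^*}$ thus changes the value by at most $2ne^{-n^{3/2}/4}$.

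Each $F$ is entire, with $|F(x+\mathrm iy)|\le e^{ny^2/(4\tau)}$. Split $I^*$ into $2n+1$ intervals of length $\sqrt\tau$. On each, the Taylor polynomial of degree $n^2$ at the midpoint has error at most $e^{n/4}2^{-n^2}$. So $F\mathbf 1_{I^*}$ lies this close to a fixed space of dimension $O(n^3)$. By (H1), the heat operators lie within $2^{-n^2}$ of a fixed space of dimension $O(n^3)$.

By multilinearity, $\Phi_T^i|_I$ lies within $e^{-2n}$ of a space of dimension $n^{O(\sqrt n)}$. Summing these spaces over the choices and the intervals gives $V_i$.

**Step 2: cutting the tree into blocks.** Working upward from the leaves, mark a node if its subtree has at least $k$ nodes after the subtrees of already marked nodes are removed. This marks at most $n/k$ nodes. Also mark the root and the heat nodes with $t<e^{-k}$, of which there are at most $n/k$. Finally, mark the lowest common ancestors of all pairs of marked nodes. This at most doubles the number of marks.

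Each connected component of unmarked nodes has fewer than $k$ nodes. At most one marked node has its parent in a given component, since otherwise the component would contain a marked common ancestor.

A *block* is such a component, a marked leaf, or a marked heat node. The tree is assembled from $O(n/k)$ blocks and marked product nodes. In coordinate $i$, a block $B$ acts as a linear operator $K_B^i$ on the value entering it from below. If no value enters, we regard the block as multiplying the input $1$ by its value. In all cases $\|K_B^i\|\le1$ on $L^\infty(\mathbb T)$.

The *spine* of $B$ is the path from its top to its input. Let $t_B\ge0$ be the total time on the spine. Let $\mathbf k_B\in\mathbb N_0^N$ count the leaves of $B$ with each nonzero label.

**Step 3: expanding the blocks.** For weak $i$, write $\phi_r^i=a_r^i+\omega_i\vartheta_r^i$, where $|a_r^i|\le1$, $\int\vartheta_r^i=0$ and $\|\vartheta_r^i\|_{C^\alpha}\le1$. Let $W$ be a set of leaves of $B$ with nonzero labels. Let $\Lambda^i_{B,W}$ be the operator obtained by placing $\vartheta^i_{r_\ell}$ at each leaf $\ell\in W$ and $1$ at the other leaves. In multi-index notation,

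$$K_B^i=(\mathbf a^i)^{\mathbf k_B}P_{t_B}+\sum_{0\ne\mathbf w\le\mathbf k_B}(\mathbf a^i)^{\mathbf k_B-\mathbf w}\,\omega_i^{|\mathbf w|}\,K^i_{B,\mathbf w}.\tag{9}$$

Here $K^i_{B,\mathbf w}$ is the sum of $\Lambda^i_{B,W}$ over the at most $k^{|\mathbf w|}$ sets $W$ with label counts $\mathbf w$.

Let $\mathcal X$ be the Banach space of families $E=(E^i)_{i\text{ weak}}$ of operators on $L^\infty(\mathbb T)$, with norm $\max_i\|E^i\|$. Call $E$ *centered* if $\int E^i1=0$ for all $i$.

*Claim.* For each $q\ge1$ and each scale $\gamma$, the families $\Lambda_{B,W}$ with $|W|=q$ and $t_B$ of scale $\gamma$ are generated by one list $(E_{q,j})_j$ in $\mathcal X$, with

$$\sum_j\|E_{q,j}\|^p\le(Ck^6)^q\quad(q\ge3),\qquad\sum_j\|E_{q,j}\|^{1/\log n}\le C\log^{11}n\quad(q\le2).\tag{10}$$

Moreover, $\|E_{q,j}\|\le C$ for $q\le2$, and every $E_{1,j}$ is centered.

To prove the claim, delete the branches that contain neither the input nor a leaf of $W$, and merge consecutive heat nodes. What remains is a binary tree with $q+1$ leaves and $2q+1$ edges, counting one edge above its top. Each edge carries an operator $P_t$ with $t=0$ or $e^{-k}\le t\le n$. There are at most $C^q$ labelled shapes.

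For $q\ge3$, expand each edge operator by (H2), with the identity added to the list. The sum of $p$-th powers for one edge is at most $Ck/p\le Ck^2$. Multiplying over the edges gives the first bound in (10). The expansion coefficients depend only on the times, and not on $i$.

For $q\le2$ there are at most five edges, and at most three lie on the spine. Let $0<\theta<1$. Lengthen each spine edge by $\theta\gamma$ and every other edge by $\theta$. We show that this changes $\Lambda_{B,W}$ by at most $C(n\theta)^{\alpha/2}$ in $\mathcal X$.

In (7), lengthening adds independent Gaussian increments to the edges. Let $Y$ be the sum of the added increments on the spine. If $\gamma=0$, then $Y=0$. Otherwise some spine edge has original time at least $\gamma/3$, and we subtract $Y$ from its original increment. Conditionally on the added increments, this shifts a Gaussian of variance at least $2\gamma/3$. For an input bounded by $1$, the expectation therefore changes by at most $C\,\mathbb E|Y|/\sqrt\gamma\le C\sqrt\theta$. After the subtraction, the input is evaluated at its original position. The leaves of $W$ have moved by Gaussians of variance $O(n\theta)$. Hölder continuity now gives the stated error.

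The new times lie in $[\theta\gamma,3\gamma]$ on the spine and in $[\theta,n+1]$ elsewhere. Apply (H1) with accuracy $\theta$ to each edge of positive time, and take $\theta=c\,2^{-2l/\alpha}/n$. For each $l\ge1$ we obtain a space $\mathcal Y_l\subset\mathcal X$ of dimension at most $C(l+\log n)^{10}$ that approximates every $\Lambda_{B,W}$ within $2^{-l}$. Put $\mathcal Y_0=\{0\}$.

Write $\Lambda_{B,W}$ as the telescoping sum of its approximations. The $l$-th term lies in $\mathcal Y_l+\mathcal Y_{l-1}$ and has norm at most $3\cdot2^{-l}$. Take an Auerbach basis of that space, that is, a basis of unit vectors whose coordinate functionals have norm one, and multiply it by $3\cdot2^{-l}$. The union of these bases generates the $\Lambda_{B,W}$, and

$$\sum_{l\ge1}(l+\log n)^{10}\,2^{-l/\log n}\le C\log^{11}n .$$

Finally, for $q=1$ we have $\Lambda^i_{B,W}1=P_t\vartheta_r^i$ for some $t$ and $r$, so $\Lambda_{B,W}$ is centered. We may therefore replace each $E^i$ in the list by $E^i-(\int E^i1)\,\mathrm{Id}$. This at most doubles its norm, and proves the claim.

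**Step 4: stability under complex perturbations.** Put $\sigma_1=n^2$ and $\sigma_q=\eta^{q-2}$ for $q\ge2$. Fix a tree. In (9), replace $P_{t_B}$ by $P_{t_B(1+z_B)}$ and $K_{B,\mathbf w}$ by $K_{B,\mathbf w}+H_{B,\mathbf w}$, where $z_B\in\mathbb C$ and $H_{B,\mathbf w}\in\mathcal X$. Assume that $H_{B,\mathbf w}$ is centered when $|\mathbf w|=1$, and that

$$n^2|z_B|+\sum_{\mathbf w}\sigma_{|\mathbf w|}\|H_{B,\mathbf w}\|\le1\quad\text{for every block }B.\tag{11}$$

Let $\Psi^i$ be the resulting value at the root, and let $\Psi=\prod_{i\text{ weak}}\Psi^i(x_i)$. We prove that $\|\Psi^i\|_2\le e^{Cn\omega_i^2}$. By (C1), this gives

$$\|\Psi\|_2\le e^{Cn}.\tag{12}$$

By (8) and (11), each block operator changes by at most $8n^{-2}+\omega_i^2$. There are at most $n$ blocks. If $\omega_i\ge1/n$, then $\|\Psi^i\|_\infty\le(1+9\omega_i^2)^n$, as required.

Now let $\omega_i<1/n$. Replace $\omega_i$ in (9) by a complex variable $w$, and multiply all $z_B$ and $H_{B,\mathbf w}$ by a complex variable $\xi$. Call the resulting value $\Psi^i(w,\xi)$. The unperturbed block now has leaves $a_r^i+w\vartheta_r^i$. For $|w|\le1/n$ and $|\xi|\le n$, the perturbed block therefore has norm at most $(1+1/n)^{|\mathbf k_B|}+9/n$. Hence $\|\Psi^i(w,\xi)\|_\infty\le e^{10}$.

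At $w=0$, each block is a scalar multiple of a heat operator. So $\Psi^i(0,\xi)$ is a constant function, and it does not depend on $\xi$. The derivative $\partial_w\Psi^i(0,\xi)$ is a linear combination of heat flows of the functions $(K^i_{B,\mathbf w}+\xi H^i_{B,\mathbf w})1$ with $|\mathbf w|=1$. It therefore has mean zero.

Consider the holomorphic function

$$F(w,\xi)=\int\Psi^i(w,\xi)\,\overline{\Psi^i(\bar w,\bar\xi)}.$$

It is bounded by $e^{20}$ on the bidisc. We have just shown that $F(0,\xi)$ is constant and $\partial_wF(0,\xi)=0$. So $F(w,\xi)-F(w,0)$ is divisible by $w^2\xi$, and the maximum principle gives

$$\|\Psi^i\|_2^2=F(\omega_i,1)\le F(\omega_i,0)+2e^{20}\,\frac{(n\omega_i)^2}{n}\le1+Cn\omega_i^2 .$$

Here we used $F(\omega_i,0)=\|\Phi_T^i\|_2^2\le1$. This proves (12).

**Step 5: counting.** Group the trees into classes according to the arrangement of the blocks, the vectors $\mathbf k_B$, and the scales $\gamma_B$ of the times $t_B$. There are $n^{O(n/k)}$ classes.

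Within a class, Step 3 describes each tree by numbers $\zeta$, through

$$t_B=\gamma_B(1+n^{-2}\zeta_{B,0}),\qquad K_{B,\mathbf w}=\frac1{\sigma_q}\sum_j\zeta_{B,\mathbf w,j}\frac{E_{q,j}}{\|E_{q,j}\|},\qquad q=|\mathbf w|,$$

where zero elements of the lists are omitted. We have $|\zeta_{B,0}|\le n^2$ and $|\zeta_{B,\mathbf w,j}|\le\sigma_qk^q\|E_{q,j}\|$.

Relabel the parameters of block $B$ as $\zeta_{B,j}$, and these upper bounds as $b_{B,j}$. Since $\sigma_q\le\eta^{q/3}$ for $q\ge3$, the orders $q\ge3$ contribute at most

$$\sum_{q\ge3}(CNk^7\eta^{p/3})^q=\sum_{q\ge3}(CN/k)^q\le1$$

to $\sum_jb_{B,j}^p$. For the other parameters we use $\min(b,1)^p\le b^{1/\log n}$ and (10). Altogether,

$$b_{B,j}\le n^3,\qquad\sum_j\min(b_{B,j},1)^p\le Z:=C\log^{11}n .\tag{13}$$

Put $r_{B,j}=\min(b_{B,j},1)^{1/2}/Z$, so that $\sum_jr_{B,j}\le1$. Call a parameter *large* if $b_{B,j}>(4Z)^{-2}$. By (13), a block has at most $4Z^2$ large parameters. Divide the range of each into $n^{O(1)}$ sets of diameter at most $r_{B,j}/2$. This divides the classes into *cells*. The logarithm of the total number of cells is at most

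$$C(n/k)Z^2\log n\le Cn/\log n .$$

Choose a tree $T_0$ in each nonempty cell. Every tree $T$ in that cell satisfies

$$|\zeta_{B,j}(T)-\zeta_{B,j}(T_0)|\le\lambda_{B,j}\,r_{B,j},\qquad\lambda_{B,j}:=\min\big(\tfrac12,\,2Z\sqrt{b_{B,j}}\big).$$

By (13), $\sum_j\lambda_{B,j}^{2p}\le2Z^2$. Also $1-\lambda_{B,j}^{2p}\ge cp$. Summing over finitely supported multi-indices $\nu$, we get

$$\Pi:=\sum_\nu(\lambda^\nu)^{2p}=\prod_{B,j}\big(1-\lambda_{B,j}^{2p}\big)^{-1}\le\exp\Big(\frac{CnZ^2}{kp}\Big)\le e^{Cn/\log n}.$$

Formula (9) defines $\Psi$ as a holomorphic function of $\zeta$, and $\Psi(\zeta(T))=\prod_{i\text{ weak}}\Phi_T^i$. Every point of the polydisc with center $\zeta(T_0)$ and radii $r_{B,j}$ satisfies (11). By (12) and Cauchy's estimate, the $\nu$-th term of the Taylor series about $\zeta(T_0)$, evaluated at $\zeta(T)$, has norm at most $e^{Cn}\lambda^\nu$. The series represents $\Psi$ when finitely many parameters are changed, and in general by continuity and dominated convergence.

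Keep the terms with $\lambda^\nu\ge e^{-C_1n}$. There are at most $e^{2pC_1n}\Pi$ of them. The remaining terms have total norm at most

$$e^{Cn}e^{-(1-2p)C_1n}\,\Pi\le e^{-2n},$$

provided the constant $C_1$ is large enough. The Taylor coefficients depend only on the cell. Let $V_{\rm weak}$ be the span of the retained coefficients of all cells. Then $\log\dim V_{\rm weak}\le2pC_1n+Cn/\log n$.

Finally, take $V=V_{\rm weak}\otimes\bigotimes_{i\text{ strong}}V_i$. The strong coordinates add at most $Cn^{9/10}\log n$ to $\log\dim V$. Projecting $\Phi_T$ orthogonally, one factor at a time, gives an error of at most $(A^2n^{2/5}+1)e^{-2n}\le e^{-n}$. Since $p=O(\log\log n/\log n)$, the lemma follows. ∎

## B Proof of Theorems 4.3 and 4.4

**Step 1: continuation.** We embed (1) and (2) in the families

$$u=zG\,h(\boldsymbol\phi,u),\qquad\qquad u(t)=P_tg_0(\boldsymbol\phi)-z\int_0^tP_{t-s}\,g(\boldsymbol\phi,u(s))\,ds .\tag{14}$$

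We work with continuous complex-valued functions and the supremum norm. First let $z\in[0,2]$.

In the elliptic case, the equation reads $-\Delta u+\mu u-zh(\boldsymbol\phi,u)=0$, and $\partial_vh\le0$ by (C3). The constants $\pm2\|c_0(\boldsymbol\phi)\|_\infty/\mu$ are super- and subsolutions. So there is a unique real solution $u^z$, and it lies between them. Put $W=z\,\partial_vh(\boldsymbol\phi,u^z)\le0$. The linearization $I-GW$ has the inverse $I+(\mu-\Delta-W)^{-1}W$. By the maximum principle, its norm is at most $1+\|W\|_\infty/\mu\le C$.

In the parabolic case, (C3) and comparison give a unique real solution with $|u^z(t)|\le e^{4\mu t}\max(1,\|g_0(\boldsymbol\phi)\|_\infty)$. The linearization is the identity plus a Volterra operator. By Gronwall's inequality, its inverse has norm at most $C$.

Write either equation as $\mathcal F(z,u)=0$. On bounded sets, the first two derivatives of $\mathcal F$ are bounded independently of $d$. Hence there is $\rho>0$, independent of $d$, with the following property. For $z_0\in[0,2]$ and complex $|z-z_0|<2\rho$, the map

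$$u\mapsto u-\partial_u\mathcal F(z_0,u^{z_0})^{-1}\mathcal F(z,u)$$

is a contraction of a ball of fixed radius about $u^{z_0}$. Its fixed point is holomorphic in $z$ and real for real $z$, so it equals $u^z$ for $z\in[0,2]$. By the identity theorem, these local extensions agree on overlaps. Thus $u^z=\sum_mu_mz^m$ extends holomorphically to the $2\rho$-neighborhood of $[0,2]$, with norm at most $C$.

The function $\varphi$ in (4) maps the disc $|w|\le w_1:=1-e^{-2/\rho}$ into the rectangle $-\rho\log2\le\operatorname{Re}z\le2$, $|\operatorname{Im}z|\le\rho\pi/2$. This rectangle lies in that neighborhood. Truncating the Taylor series of $w\mapsto u^{\varphi(w)}$ at degree $M$ and evaluating at $w_0<w_1$ gives

$$\Big\|u-\sum_{m\le M}\beta_mu_m\Big\|_\infty\le C(w_0/w_1)^M.\tag{15}$$

We fix $M=O(L)$ so that this is at most $\varepsilon/3$.

**Step 2: size of the Taylor coefficients.** Let $\|v\|_*$ be the infimum of all $S$ such that $v$ is an $L^2$ limit of finite sums of size at most $S$. This functional is convex, homogeneous and lower semicontinuous on $L^2$, so it satisfies the triangle inequality for integrals. The definition of cost gives

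$$\|v\|_\infty\le\|v\|_*,\qquad\|vv'\|_*\le e^\kappa\|v\|_*\|v'\|_*,\qquad\|P_tv\|_*\le e^{\kappa(1+t)}\max(1,t^{-\kappa})\|v\|_* .$$

The functions $c_j(\boldsymbol\phi)$, $h_j(\boldsymbol\phi)$ and $g_0(\boldsymbol\phi)$ have norm $\|\cdot\|_*$ at most $C$, because $c_j$, $h_j$ and $g_0$ are entire. Our choice of $\kappa$ gives $\|Gv\|_*\le C\|v\|_*$. It also gives $\int_0^t(t-s)^{-\kappa}s^{-j\kappa}ds\le C$ for $j\le D$ and $t\le t_*$.

For a large constant $C_0$, let $Y(z)=\sum_my_mz^m$ solve

$$Y=C_0+C_0z\sum_{j=0}^DY^j .\tag{16}$$

This function is analytic near $0$, so $y_m\le C^{m+1}$. Comparing coefficients in (14) and (16), induction gives $\|u_m\|_*\le y_m$ in the elliptic case, and $\|u_m(t)\|_*\le t^{-\kappa}y_m$ in the parabolic case.

**Step 3: compression.** Let $V$ be the space of Lemma 4.2 and $R=\dim V$. We show that compressing a sum of size $S$ leaves at most $4R$ terms, does not increase the size, and changes the function by at most $2\sqrt{2\delta}\,S$ in $L^2$.

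Every $\psi_j$ has norm at most $1$ and lies within $\delta=e^{-\kappa n}$ of $V$. This follows from Lemma 4.2 if $c(T_j)\le n$, and from $\|\psi_j\|_2\le\delta$ otherwise.

Suppose that $2R$ vectors were selected, and regard them as the columns of an operator. The product of its singular values equals the product of the Gram–Schmidt residuals, so it exceeds $(2\delta)^R$. On the other hand, the squares of the $R$ largest singular values sum to at most $2R$, and the squares of the others sum to at most $2R\delta^2$. By the AM–GM inequality, the product is at most $2^{R/2}(2\delta^2)^{R/2}=(2\delta)^R$. This is a contradiction.

The range of $\pi$ therefore has real dimension less than $4R$, and the second stage leaves at most $4R$ terms. That stage preserves the projection of the sum and does not increase $\sum_j|a_j|$. Both the old and the new sum lie within $\sqrt{2\delta}\,S$ of this common projection.

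**Step 4: proof of Theorem 4.3.** By Steps 1 and 2, $u$ lies within $2\varepsilon/3$ of a finite sum of size at most $C^{M+1}$. Take $n=O(L)$ large enough that $2\sqrt{2\delta}\,C^{M+1}\le\varepsilon/3$, and compress. The result has at most $4R$ terms, and Lemma 4.2 gives (6). ∎

**Step 5: proof of Theorem 4.4.** Let $\lambda\ge\mu$ be an eigenvalue of $\mu-\Delta$. On its eigenspace, (5) is the truncated trapezoidal rule with step $1/n$ for $\int_{\mathbb R}e^{s-\lambda e^s}ds=1/\lambda$. By Poisson summation, the untruncated rule has error at most

$$\frac2\lambda\sum_{j\ge1}|\Gamma(1+2\pi\mathrm ijn)|\le Ce^{-n}.$$

The omitted terms also sum to at most $Ce^{-n}$. Hence $\|G-\widetilde G\|_{L^2\to L^2}\le Ce^{-n}$. Truncating $h_j$ changes $h_j(\boldsymbol\phi)$ by at most $Ce^{-n}$ uniformly.

Applying $\widetilde G$ multiplies the size of a sum by at most

$$\frac1n\sum_lt_le^{-\mu t_l}e^{\kappa(1+t_l)}\max(1,t_l^{-\kappa})\le C .$$

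Compression does not increase the size. If $C_0$ is large enough, induction shows that $\widetilde u_m$ has size at most $y_m$. In particular, $\|\widetilde u_m\|_\infty\le y_m$.

Let $e_m=\|u_m-\widetilde u_m\|_2$, so that $e_0=0$. Replacing the factors in (3) one at a time gives

$$e_{m+1}\le C_2\sqrt\delta\,y_{m+1}+C_0\sum_{j=1}^D\ \sum_{m_1+\dots+m_j=m}\ \sum_{a=1}^je_{m_a}\prod_{b\ne a}y_{m_b}$$

for a constant $C_2$. By (16) and induction, $e_m\le C_2m\sqrt\delta\,y_m$. Since $0\le\beta_m\le1$, (15) gives $\|u-\widetilde u\|_2\le\varepsilon/3+C^{M+1}e^{-\kappa n/2}$. This is at most $\varepsilon$ for a suitable $n=O(L)$.

Each $\widetilde u_m$ has at most $4R$ terms, so $\widetilde u$ has rank at most $4MR$. Before compression, each sum has at most $n^{O(1)}(4R)^D$ terms. Forming them, computing their Gram matrix and compressing takes $d\,(nR)^{O(1)}$ univariate operations.

Each tree in $\widetilde u_m$ contains $m$ monomials of degree at most $n$. If the data factors are trigonometric polynomials of degree at most $K$, all computed factors therefore have degree at most $Kn^2$, and we operate on their Fourier coefficients. ∎

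## C Proof of Theorem 4.5

The notation in this section is local to it.

**Step 1: the data.** Let $b$ be a large even integer, and put $m=2^b$, $\beta=m^{-3b}$ and $\tau=m^{-6b}$. The sum of a $b$-element subset of $\{1,\dots,2b\}$ takes only $b^2+1$ values, and $\binom{2b}b/(b^2+1)\ge m$. So there is a family $\mathcal S$ of $m$ such subsets, all with the same sum.

For $S\in\mathcal S$, put $k_S=1-\sum_{j\in S}m^j$ and

$$\phi^S(x)=1-(b+1)\beta+\beta e^{\mathrm ik_Sx}+\beta\sum_{j\in S}e^{\mathrm im^jx}.$$

Its Fourier coefficients are nonnegative and sum to $1$. On $\mathbb T^{m+1}$, let $\phi(\mathbf x)=e^{\mathrm ix_0}\prod_{S\in\mathcal S}\phi^S(x_S)$. We take

$$d=2m+2,\qquad\phi_1(\mathbf x,\mathbf y)=\lambda\,\phi(\mathbf x)\phi(\mathbf y),$$

where $\lambda\in[1/16,1/8]$ will be chosen later and is absorbed into the factor in $x_0$. The coordinates $x_0$ and $y_0$ have $\omega_i\le2$, and the others have $\omega_i\le Cb\,m^{-b}$. So (C1) holds with $\alpha=1$ and $A=3$.

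Let $G=(1-\Delta)^{-1}$ and $f=\operatorname{Re}[\phi(\mathbf x)\phi(\mathbf y)]$. For complex $|\lambda|\le1/4$, the map $u\mapsto G(\lambda f-u^3)$ is a contraction of the ball $\|u\|_\infty\le1/2$. Its fixed point $u$ is holomorphic in $\lambda$.

By iteration, the coefficient of $\lambda^q$ in $u$ is a sum over ordered ternary trees with $q$ leaves. Each leaf starts from $f$, and each inner vertex multiplies the values of its three children. Every vertex $v$ then applies $P_{t_v}$, and the times are integrated against $\prod_ve^{-t_v}dt_v$. All these trees have the same sign, $(-1)^{(q-1)/2}$. We write $\int\cdot\,dT$ for the sum over shapes and the integral over times. We write $\Phi_T$ for the value of $T$ on $\mathbb T^{m+1}$ when every leaf starts from $\phi$.

**Step 2: a positive semidefinite matrix.** Put $m'=m/2+1$ and $q=m'(b+1)$. Both are odd. For each $I\subset\mathcal S$ with $|I|=m'$, let $\xi_I=(q,\mathbf 1_I)\in\mathbb Z^{m+1}$. The number $R$ of these sets satisfies $2^{m/2}\le R\le2^m$. Consider the $R\times R$ matrix of Fourier coefficients

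$$U(\lambda)=\big[\widehat u(\xi_I,\xi_J)\big]_{I,J},\qquad\|U(\lambda)\|\le\|u\|_2\le1 .$$

Frequency $q$ in $x_0$ requires at least $q$ leaves. With exactly $q$ leaves, none of them can use the conjugate part of $f$. Therefore $U(\lambda)=\lambda^q\widetilde U(\lambda)$ with $\widetilde U$ holomorphic, and

$$\widetilde U(0)=\pm2^{-q}\int\mathbf v_T\mathbf v_T^\top\,dT,\qquad\mathbf v_T=\big(\widehat{\Phi_T}(\xi_I)\big)_I\in[0,1]^R.\tag{17}$$

**Step 3: trees that select one frequency.** A *branch of type $S$* is a ternary tree of a fixed shape with $b+1$ leaves and the following times.

- Its root has time in $[1,2]$.
- For each $s\in S$, one leaf, called leaf $s$, has time in $[m^{-2s}/2,\,m^{-2s}]$.
- The spare leaf and all other vertices have times in $(0,\tau]$.

Let $\mathcal E_I$ consist of the trees that join one branch of each type $S\in I$ in a fixed ternary shape, with times in $(0,\tau]$ at the joining vertices. We show that for $\delta=e^{-Cmb^3}$, the set $\mathcal E_I$ has measure at least $\delta$, and every $T\in\mathcal E_I$ satisfies

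$$\widehat{\Phi_T}(\xi_I)\ge\delta,\qquad\widehat{\Phi_T}(\xi_J)\le e^{-m^2/4}\quad(J\ne I).\tag{18}$$

There are at most $2q$ vertices, so the measure is at least $(\tau/2)^{2q}\ge\delta$.

A Fourier coefficient of $\Phi_T$ is a product over coordinates. In one coordinate, it is a sum over assignments of frequencies to the leaves. An assignment contributes the product of the corresponding Fourier coefficients of the factor, times the damping $\exp(-\sum_vt_v\ell_v^2)$. Here $\ell_v$ is the total frequency in the subtree of $v$. All contributions are nonnegative, and without damping they sum to at most $1$.

*The first inequality in (18).* Coordinate $x_0$ contributes at least $e^{-Cmb^2}$. For $S\notin I$, assigning frequency $0$ to every leaf contributes at least $1/2$. For $S\in I$, use the branch of type $S$. Assign $m^s$ to its leaf $s$, assign $k_S$ to its spare leaf, and assign $0$ to all leaves outside it. The total frequency is $1$, and

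$$\sum_vt_v\ell_v^2\le b+2+2q\,\tau\,(2m^{2b})^2\le b+3 .$$

This assignment contributes at least $\beta^{b+1}e^{-b-3}/2\ge e^{-Cb^3}$. Multiplying over the coordinates gives the inequality.

*The second inequality in (18).* Choose $S'\in J\setminus I$. It suffices to show that, in coordinate $x_{S'}$, every assignment of total frequency $1$ has damping at most $e^{-m^2/4}$.

Some branch, of type $S\ne S'$, has nonzero total frequency. Suppose it carries $a$ copies of $k_{S'}$ and $a_j$ copies of $m^j$. Its total frequency is

$$a+\sum_{j\in S'}(a_j-a)m^j,\qquad\text{where }\ a+\sum_ja_j\le b+1 .$$

If some $a_j\ne a$, the sum over $j$ is a nonzero multiple of $m$. The total then has modulus at least $m/2$, and the root of the branch supplies the damping.

Otherwise all $a_j$ equal $a$, and this forces $a=1$. The $b+1$ nonzero frequencies of $\phi^{S'}$ then occupy the $b+1$ leaves of the branch. Since $|k_{S'}|\ge m^j$ for all $j\in S'$, there is a bijection $\pi:S\to S'$ such that leaf $s$ carries a frequency of modulus at least $m^{\pi(s)}$. The sets $S$ and $S'$ are distinct and have the same sum, so $\pi(s)>s$ for some $s$. That leaf supplies a damping of at most $e^{-m^2/2}$. This proves (18).

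For large $b$ we have $e^{-m^2/4}\le\delta/(2R)$. Given a real unit vector $\mathbf c$, choose $I$ with $|c_I|$ maximal. By (18), $|\mathbf v_T\cdot\mathbf c|\ge\delta/(2\sqrt R)$ on $\mathcal E_I$. By (17), every singular value of $\widetilde U(0)$ is therefore at least

$$2^{-q}\delta^3/(4R)\ge e^{-Cmb^3}.\tag{19}$$

**Step 4: from the Taylor coefficient to the solution.** By the maximum principle, $\|\widetilde U(\lambda)\|\le4^q$ for $|\lambda|\le1/4$. The function

$$\chi(\lambda)=R^{-1}\log\big|\det\big(4^{-q}\widetilde U(\lambda)\big)\big|$$

is thus subharmonic and nonpositive on this disc. By (19), $\chi(0)\ge-Cmb^3$.

Remove the segment $[1/16,1/8]$ from the disc. Its harmonic measure seen from $0$ is an absolute constant $c_0>0$, and $\chi(0)\le c_0\max_{[1/16,1/8]}\chi$. So some $\lambda$ in the segment satisfies $|\det U(\lambda)|\ge e^{-CRmb^3}$. Fix this $\lambda$. All singular values of $U(\lambda)$ are at most $1$, so the $\lceil R/2\rceil$-th largest is at least $e^{-C_3mb^3}$ for an absolute constant $C_3$.

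Let $v$ be a sum of fewer than $R/2$ products of a function of $\mathbf x$ and a function of $\mathbf y$. Its matrix of Fourier coefficients has rank less than $R/2$. By Parseval's identity, $\|u-v\|_2\ge e^{-C_3mb^3}$.

Given $\varepsilon$, take the largest even $b$ with $C_32^bb^3<L$. Then $m\ge cL/(\log L)^3$, $d\le L$, and

$$\operatorname{rank}_\varepsilon(u)\ge R/2\ge\exp\big(cL/(\log L)^3\big).$$

With the variables ordered as $(\mathbf x,\mathbf y)$, a tensor train or tensor ring with ranks at most $r$ is a sum of at most $r^2$ such products. This gives the last assertion. ∎

## D Limitation

The results are asymptotic. The constants in Lemma 4.2 are very large, the operation count assumes exact arithmetic, and we have not tested the algorithm numerically. Theorem 4.4 concerns our solver for (1). It does not establish convergence of the alternating least squares iteration used in TGPS.

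Uniformity in $d$ requires a fixed $A$ in (C1). This excludes data such as $\prod_i\sin x_i$, for which $A$ grows like $\sqrt d$, and for the same reason it excludes Dirichlet problems treated by odd reflection. We do not know whether (6) holds without this condition. Nonlinearities involving $\nabla u$ are also not covered.
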